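# Gradient Estimation under Bound Constraints: Sharp Constants at High Order

Claude

*Autonomous unpublished manuscript*

**Abstract** We study gradient estimation when all evaluations must lie in a box. The pure partial derivatives of order $m$ are bounded by $M$, and $B$ evaluations with independent $N(0,\sigma^2)$ errors are available. The box and the point are fixed, $m\to\infty$, $B/m\to\infty$, and the natural stencil width $m(\sigma/(M\sqrt B))^{1/m}$ has a positive finite limit. We prove that the minimax mean squared error over all sequential procedures is asymptotic to $A_m^2M^{2/m}(\sigma^2/B)^{1-1/m}$, and we express $A_m$ through elliptic integrals. At interior points $A_m$ does not depend on $m$. On the boundary it is proportional to $m$. The proof determines the leading asymptotics, as $m\to\infty$, in the pointwise Landau–Kolmogorov problem on a finite interval, for each fixed intermediate derivative and in the corresponding scaling. This includes the range in which the extremal functions are splines rather than polynomials.

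**Keywords** Gradient estimation · Bound constraints · Minimax error · Landau–Kolmogorov inequality

## 1 Introduction

In this paper we ask how accurately $\nabla f(y)$ can be estimated from noisy values of $f$ if $f$ can be evaluated only in a box $Q=\prod_{i=1}^n[-r_i,r_i]$. This is the situation in simulation-based optimization when the model is undefined outside the bounds on its inputs.

Without constraints, high-order differences are very effective. Glynn (Ref. [1]) obtained rates approaching $N^{-1}$ with $N$ replicates, but with rapidly growing constants. Brekelmans et al. (Ref. [2]) replicate a central Lagrange formula on $m=2d$ points. They bound the mean squared error of a partial derivative by
$$\mathcal K_d\,M^{2/m}\sigma^{2-2/m}N^{-1+1/m},\tag{1}$$
where $M$ bounds the $m$-th derivative and $\mathcal K_d$ stays bounded. They also argue that $d$ should grow with the budget $B$. However, the natural step size is
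$$h=\big(\sigma/(M\sqrt B)\big)^{1/m},\tag{2}$$
so the stencil has width of order $mh$, and at high order it need not fit in the box. Lam et al. (Ref. [3]) give minimax bounds for central differences under third-order smoothness and without constraints.

Minimax estimation is closely tied to optimal recovery (see Ref. [4]). Here the relevant recovery problem is the pointwise Landau–Kolmogorov problem: maximize $|f^{(j)}(x)|$ subject to $|f|\le1$ and $|f^{(m)}|\le M$ on $[-1,1]$. Pinkus (Ref. [5]) characterized its extremal functions as perfect splines, and Kallioniemi (Ref. [6]) related it to numerical differentiation. Eriksson (Ref. [7]) found the maximum over $x$ for the Chebyshev value $M=2^{m-1}m!$. Shadrin (Ref. [8]) proved that the maximum is at an endpoint for all smaller $M$, and for all $M$ if $j=1,2$. He points out that good estimates for the extremal splines are lacking above the Chebyshev value. For $L_2$ constraints, see Kalyabin (Ref. [9]) on the half-line and Skorokhodov (Ref. [10]) on an interval.

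We find the leading asymptotics in the uniform-norm problem for $M=(m\ell)^m$, with $\ell>0$, $j$ and $x$ fixed. For $\ell\le2/e$ the constants are those of the classical Bernstein and Markov inequalities. For $\ell>2/e$, the spline range, they involve elliptic integrals, and we know of no earlier formula for them.

We then obtain the sharp minimax constant for the whole gradient when $m\to\infty$, $B/m\to\infty$ and $mh$ has a positive finite limit. The lower bound covers sequential designs, evaluations off the coordinate lines and nonlinear estimators. For $n=1$ it shows that, in this regime, the best possible constant in (1) is asymptotic to $\psi^2/(2d)$ at an interior point and to $8\gamma^2d$ at an endpoint, with $\psi$ and $\gamma$ given in Sect. 2. So the constant can be made to tend to zero inside the box, while no method keeps it bounded on the boundary.

Several of the tools are standard. The majorant of Sect. 2 solves an equilibrium problem of the kind treated in Ref. [11]. Passing to entire functions to find sharp constants is a known technique for polynomial inequalities (see Ref. [12]). We also use Hörmander's $\bar\partial$ estimate (Ref. [13]), the van Trees argument (Ref. [14]) and Elfving's allocation of replicates (Ref. [15]).

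Section 2 defines the constants. Section 3 describes the local behavior of functions with a bounded $m$-th derivative. Numerical noise and the Landau–Kolmogorov problem are treated in Sect. 4, and stochastic noise in Sect. 5. Section 6 discusses numerical values.

## 2 The Constants and a Subharmonic Majorant

In this section we define $\psi$ and $\gamma$, and we construct the function from which they arise.

Let $K,E$ be the complete elliptic integrals of modulus $k$, and $K',E'$ those of modulus $k'=\sqrt{1-k^2}$. Legendre's relation reads $EK'+E'K-KK'=\pi/2$. For $0<k<1$ put
$$D=(1+k^2)K'-2E',\qquad \lambda(k)=\frac{2K\sqrt k}{\pi}\,e^{KD/\pi}.$$

**Lemma 2.1** *The function $\lambda$ is an increasing bijection from $(0,1)$ onto $(2/e,\infty)$.*

*Proof* The usual differentiation formulas and Legendre's relation give
$$\frac{dD}{dk}=\frac{k^2K'-E'}{k}<0,\qquad \frac{d\log\lambda}{dk}=\frac{2EK'(E-k'^2K)}{\pi kk'^2K}>0 .$$
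Since $D\to0$ as $k\to1$, we have $D>0$, and therefore $\lambda\to\infty$ as $k\to1$. As $k\to0$ we have $K=\pi/2+O(k^2)$, $K'=\log(4/k)+o(1)$ and $E'\to1$. Hence $\lambda\to2/e$. □

Fix $\ell>0$. Let $k=\lambda^{-1}(\ell)$ if $\ell>2/e$, and $k=0$ otherwise. Define
$$b=\frac{2K}{\pi\ell},\qquad a=kb,\qquad c=b\sqrt{1-E/K},$$
$$\gamma=\gamma(\ell)=\ell\Big(\frac{a^2+b^2}2-c^2\Big)=\frac b\pi\,(2E-k'^2K),\tag{3}$$
$$X(\xi)=\frac\ell\xi\int_b^\xi\frac{(x^2-c^2)\,dx}{\sqrt{(x^2-a^2)(x^2-b^2)}},\qquad \xi\ge b.$$
By the next lemma, for $|t|<\ell$ there is a unique $\psi=\psi(t,\ell)\ge b$ with
$$X(\psi)=|t|.\tag{4}$$
Both $\psi$ and $\gamma$ are continuous in their arguments. For $\ell\le2/e$ they equal $(\ell^2-t^2)^{-1/2}$ and $1/(2\ell)$.

We write $z=\xi+i\eta$. Let $\Sigma$ consist of the real $\xi$ with $|\xi|\ge b$, together with $[-a,a]$ if $k>0$.

**Lemma 2.2** *We have $b>1$ and $\gamma>0$, and $X$ increases strictly from $0$ to $\ell$. Moreover, there is a function $V$ on $\mathbb C$, symmetric in both axes, with the following properties:*

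(i) *$U=V-\log|z|$ extends to a Lipschitz subharmonic function on $\mathbb C$, harmonic off $\Sigma$.*

(ii) *On $\mathbb R$ we have $V\le\min(0,\log|\xi|)$, with equality on $\Sigma$, and $V<0$ on $(-b,b)$.*

(iii) *For $|z|>b$ and $\eta\ge0$ we have $V=\operatorname{Im}\Psi$. Here $\Psi(z)=\ell z+\gamma/z+O(z^{-3})$ is odd and holomorphic in $|z|>b$, is real for real $z$, and satisfies $\Psi'=X$ on $(b,\infty)$.*

*Proof* Let $p(x)=|(x^2-a^2)(x^2-b^2)|^{1/2}$, and let $d\nu=\ell(x^2-c^2)\,dx/p$ on $(a,b)$. We first show that $\nu$ is a probability measure with
$$\int\log x\,d\nu\ge0,\quad\text{with equality if }k>0.\tag{5}$$
For $k=0$, direct integration gives mass $1$, and the integral equals $\log(2b/e)\ge0$.

For $k>0$ we use
$$\int_0^a\frac{dx}p=\frac Kb,\quad\int_0^a\frac{x^2dx}p=b(K-E),\quad\int_a^b\frac{dx}p=\frac{K'}b,\quad\int_a^b\frac{x^2dx}p=bE'.$$
The first two identities give
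$$\int_0^a(c^2-x^2)\,\frac{dx}p=0,\tag{6}$$
so $0<c<a$. The last two and Legendre's relation show that $\nu$ has mass $\ell b\pi/(2K)=1$.

The substitution $x\mapsto ab/x$ preserves $dx/p$ on $(a,b)$ and changes the sign of $\log(x/\sqrt{ab})$. Also $(p/x)'=-(x^2-a^2b^2/x^2)/p$. Symmetrizing and integrating by parts, we get
$$\int\log\frac x{\sqrt{ab}}\,d\nu=\frac\ell2\int_a^b\frac{p}{x^2}\,dx=\frac\ell2\int_a^b\frac{a^2+b^2-2x^2}{p}\,dx=\frac{KD}\pi .$$
The equation $\lambda(k)=\ell$ says that $\sqrt{ab}=e^{-KD/\pi}$. This proves (5). It follows that $a<1<b$, and $c\le a<b$ gives $\gamma>0$.

In the closed upper half-plane define
$$Y(z)=\ell\int_b^z\frac{(\zeta^2-c^2)\,d\zeta}{\sqrt{(\zeta^2-a^2)(\zeta^2-b^2)}},\qquad V(z)=\operatorname{Im}\int_b^z\frac{Y(\zeta)}\zeta\,d\zeta,$$
where the root behaves like $\zeta^2$ at infinity. Put $V(\bar z)=V(z)$. On the positive axis $Y$ takes the following values:

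- On $(b,\infty)$, it is positive.
- On $[a,b]$, we have $Y(\xi)=i\nu([\xi,b])$.
- On $[0,a]$, by (6), we have $Y(\xi)=i+\ell\int_0^\xi(c^2-x^2)\,dx/p$, and this integral is nonnegative.

In particular $Y(0)=i$. Since $Y'$ is real on the imaginary axis, $Y(-\bar z)=-\overline{Y(z)}$ and $V(-\bar z)=V(z)$.

In the upper half-plane, $U$ is the imaginary part of a primitive of the bounded continuous function $(Y-i)/z$. Hence $U$ is Lipschitz, and its distributional Laplacian is the measure $2\xi^{-1}\operatorname{Re}Y(\xi)\,d\xi$ on $\mathbb R$. This measure is nonnegative and carried by $\Sigma$, which proves (i).

The boundary values of $Y$ give $V(\xi)=-\int\log^+(x/\xi)\,d\nu(x)$ for $\xi>0$. With (5), this proves (ii).

For $|z|>b$, the derivative $Y'$ has an even Laurent expansion $\ell+\gamma z^{-2}+\cdots$. The constant term of $Y$ is real because $Y$ is real on $(b,\infty)$, and it is imaginary by symmetry. So $Y=\ell z-\gamma/z+\cdots$, which gives (iii) and $X(\infty)=\ell$. Finally, $Y'>\ell$ on $(b,\infty)$ and $Y-\ell\xi\to0$. Hence $Y<\ell\xi<\xi Y'$ there, and $X=Y/\xi$ is strictly increasing. □

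From now on $L=m\ell$, $I=[-L,L]$, and $\hat\mu(z)=\int e^{-izx}d\mu(x)$.

**Lemma 2.3** *If $\mu$ is a finite signed measure on $I$ with $|\hat\mu(\xi)|\le\min(1,|\xi|^m)$ on $\mathbb R$, then $|\hat\mu|\le e^{mV}$ on $\mathbb C$.*

*Proof* The function $z^{-m}\hat\mu$ is entire. So $\log|z^{-m}\hat\mu|-mU$ is subharmonic off $\Sigma$, and by (ii) it is nonpositive on $\Sigma$. It is bounded above, because $|\hat\mu|\le\|\mu\|e^{L|\eta|}$ and $V-\ell|\eta|\to0$ at infinity. The extended maximum principle shows that it is nonpositive everywhere. □

## 3 Local Behavior of Functions with a Bounded High-Order Derivative

In this section we show that $\psi$ and $\gamma$ determine exactly how fast a function can oscillate near a given point.

For real $f\in C^m(I)$, let $\|f\|_*=\max(\|f\|,\|f^{(m)}\|)$, where $\|\cdot\|$ is the maximum norm. Constants denoted by $C$ do not depend on $m$ or $f$, and $m$ is large. "Type" means exponential type. The classical facts on entire functions that we use can be found in Ref. [16].

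**Lemma 3.1** *For fixed $j$ and all $x\in I$,*
$$|f^{(j)}(x)|\le C_j\min\{m,(1-|x|/L)^{-1/2}\}^j\,\|f\|_*.\tag{7}$$
*Moreover, for every integer $J\ge1$,*
$$\|f\|\le\max_{0\le r\le J}|f(L\cos(r\pi/J))|+C\frac mJ\|f\|_*.\tag{8}$$

*Proof* Let $\|f\|_*=1$. Take a subinterval of $I$ of half-length $m\min(\ell,1/3)$, with center as close to $x$ as possible. Let $P$ be the Taylor polynomial of degree $m-1$ at this center. On the subinterval,
$$|(f-P)^{(j)}|\le (m/3)^{m-j}/(m-j)!\le3^j,\qquad |P|\le2.$$
By the Markov and Bernstein inequalities, a polynomial of degree at most $m$ that is bounded by $1$ on $[-1,1]$ has $j$-th derivative at most $C_j\min\{m^2,m(1-|v|)^{-1/2}\}^j$ in modulus at $v$. Rescaling gives (7). By (7), the derivative of $f(L\cos\theta)$ in $\theta$ is at most $Cm$ in modulus, and (8) follows. □

Let $H^2$ be the Hardy space of $\operatorname{Re}s>0$, and let $\tilde g$ denote the Laplace transform of $g$. The next lemma is a known form of the Paley–Wiener theorem for the Hankel transform (cf. Ref. [17]).

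**Lemma 3.2** *For $g\in L^2(0,\infty)$ the following are equivalent:*

(i) *$\tilde g$ is orthogonal to $e^{-1/s}H^2$.*

(ii) *$g(x)=\sum_j c_jx^j/j!$ almost everywhere, with $\limsup(j!\,|c_j|)^{1/j}\le1$.*

(iii) *$g(u^2/4)$ agrees almost everywhere with an even entire function of type at most $1$.*

*Proof* The map $G(s)\mapsto w^{-1}G(1/w)$ is unitary on $H^2$ and takes $e^{-1/s}H^2$ onto $e^{-w}H^2$. By the Paley–Wiener theorem, (i) therefore says that $w^{-1}\tilde g(1/w)$ is an entire function $\sum c_jw^j$ of type at most $1$. Termwise Laplace transformation shows that this is (ii). Since $(2j)!/(4^jj!)\sim j!/\sqrt{\pi j}$, statements (ii) and (iii) are equivalent. □

The following lemma provides test functions that nearly annihilate $f'''$.

**Lemma 3.3** *Let $\Theta\in C^\infty(\mathbb C)$ vanish for $|z|\le b$, let $\Theta e^{-mV}$ be bounded, and let $\Theta=\hat\tau$ on $\mathbb R$ with $\tau\in L^2$. Suppose that $\bar\partial\Theta$ is supported in $|z|\le R$, where $R\ge1$, and that $|\bar\partial\Theta|\le\varepsilon e^{mV}$. Then*
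$$\Big|\int_I\tau f'''\Big|\le C\big(m^5R^4\varepsilon+\sqrt m\,b^{-m}\|\tau\|_2\big)\|f\|_*.$$

*Proof* Put $g=z^{3-m}\bar\partial\Theta$, so that $|g|\le\varepsilon R^3e^{mU}$. Since $U$ is subharmonic, Hörmander's theorem (Ref. [13], Theorem 4.4.2) gives a solution of $\bar\partial v=g$ with
$$\int_{\mathbb C}|v|^2e^{-2mU}(1+|z|^2)^{-2}\le\int_{\mathbb C}|g|^2e^{-2mU}\le\pi\varepsilon^2R^8.$$
Then $W=z^{3-m}\Theta-v$ is entire, and $v$ is smooth.

Let $\Delta$ be the disc with center $z$ and radius $1/m$. The Cauchy–Pompeiu formula gives $|v(z)|\le C(m\|v\|_{L^2(\Delta)}+m^{-1}\sup_\Delta|g|)$. Since $U$ is Lipschitz, we obtain
$$|v(z)|\le\varepsilon_1(1+|z|^2)e^{mU(z)},\qquad\varepsilon_1=CmR^4\varepsilon.$$
Hence $W$ has type at most $L$. By Lemma 2.2(ii), both $|v|$ and $|\xi^{m-3}v|$ are at most $2\varepsilon_1\min(1,1/|\xi|)$ on $\mathbb R$.

By the Paley–Wiener theorem, $W=\hat w$, where $w$ is supported in $I$ and has $m-3$ derivatives in $L^2(\mathbb R)$. Plancherel's theorem gives
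$$\|\tau-i^{3-m}w^{(m-3)}\|_2\le C\varepsilon_1,\qquad\|w\|_2\le C\varepsilon_1+b^{3-m}\|\tau\|_2 .$$
Integration by parts produces no boundary terms, so
$$\Big|\int_Iw^{(m-3)}f'''\Big|=\Big|\int_Iwf^{(m)}\Big|\le\sqrt{2L}\,\|w\|_2\|f\|_*.$$
Since $\|f'''\|_2\le Cm^{7/2}\|f\|_*$ by (7), the lemma follows. □

Fix $t\in[0,\ell]$; negative $t$ are handled by reflection. Given $f_m\in C^m(I)$ and a real entire function $\phi$, define
$$\begin{aligned}
F_m(x)&=f_m(mt+x/\psi),&F_\phi(x)&=\phi(x),&&\text{if }t<\ell,\\
F_m(x)&=f_m(L-x/(\gamma m)),&F_\phi(x)&=\phi(2\sqrt x),&&\text{if }t=\ell.
\end{aligned}\tag{9}$$
In the second case $x\ge0$, and $\phi$ is always required to be even.

**Theorem 3.1** *Let $\|f_m\|_*\le1+o(1)$. Every subsequence of $(F_m)$ has a further subsequence that converges locally uniformly, with all derivatives, to some $F_\phi$, where $\phi$ has type at most $1$ and $|\phi|\le1$ on $\mathbb R$.*

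*Proof* By (7), each derivative of $F_m$ is locally bounded, uniformly in $m$. So a subsequence converges with all derivatives to a function $F$ with $|F|\le1$. It remains to identify $F$.

*Case $t<\ell$.* Let $\chi=\hat\tau_0\in C_c^\infty(\mathbb R)$ be supported in $|\xi|>\psi$. By Lemma 2.2(iii), there are $\eta_0,c_0>0$ such that $V\ge(|t|+c_0)|\eta|$ for $\xi\in\operatorname{supp}\chi$ and $|\eta|\le\eta_0$. Take $\beta\in C_c^\infty(-\eta_0,\eta_0)$ equal to $1$ near $0$, and put
$$\Theta(z)=e^{-imtz}\beta(\eta)\sum_{r=0}^6\chi^{(r)}(\xi)\frac{(i\eta)^r}{r!}.$$
Then $|\bar\partial\Theta|e^{-mV}\le C\eta^6e^{-c_0m|\eta|}\le Cm^{-6}$. Lemma 3.3 gives
$$\int_I\tau_0(x-mt)f_m'''(x)\,dx\to0.$$
By (7), $f_m'''$ is bounded for $|x-mt|\le m(\ell-t)/2$ and is $O(m^3)$ elsewhere. Since $\tau_0$ is a Schwartz function, we may pass to the limit and get $\int\tau_0(x)F'''(\psi x)\,dx=0$.

Thus the Fourier transform of $F'''$ is supported in $[-1,1]$, and so is that of $F$. Hence $F$ is entire of type at most $1$.

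*Case $t=\ell$.* By (7), $|F_m'''(x)|\le C(1+d_x)^{-3/2}$, where $d_x$ is the distance from $x$ to the ends of the domain of $F_m$. Extended by zero, $F_m'''$ is therefore bounded in $L^2(\mathbb R)$ and converges weakly to $F'''1_{(0,\infty)}$.

Choose $R_0>b$ such that $\operatorname{Im}\Psi(z)/\eta\ge\ell/2$ for nonreal $z$ with $|z|\ge R_0$. In this region $|e^{-im\Psi}|$ equals $e^{mV}$ for $\eta\ge0$ and $e^{-mV}$ for $\eta\le0$. Fix an integer $r\ge1$ and put
$$s=-\frac{iz}{\gamma m},\qquad G_r(s)=\frac{s^{10}}{(1+s)^{10+r}},\qquad\Theta(z)=\chi_0(z)\chi_1(s)\,e^{-im\Psi(z)}G_r(s).$$
Here $\chi_0,\chi_1$ are fixed smooth functions with values in $[0,1]$. The function $\chi_0$ vanishes for $|z|\le R_0$ and equals $1$ for $|z|\ge2R_0$. The function $\chi_1$ vanishes near $-1$ and equals $1$ for $|s+1|\ge1/2$.

On $|z|\le2R_0$ we have $G_r=O(m^{-10})$. On $|s+1|\le1/2$ we have $\eta\le-\gamma m/2$, so $|e^{-im\Psi}|e^{-mV}\le e^{-\gamma\ell m^2/2}$. Hence Lemma 3.3 applies with $\varepsilon=O(m^{-10})$, $R=O(m)$ and $\|\tau\|_2=O(\sqrt m)$. Writing $\tau(x)=\gamma m\,\theta_m(\gamma m(L-x))$, we obtain
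$$\int\theta_mF_m'''=-(\gamma m)^{-3}\int_I\tau f_m'''\to0.$$

For imaginary $s$, the two-sided Laplace transform of $\theta_m$ is $e^{iLz}\Theta(z)$. It is dominated by $|G_r(s)|$, and by Lemma 2.2(iii) it tends to $e^{-1/s}G_r(s)$ for $s\ne0$. So $\theta_m$ converges in $L^2$, and the Laplace transform of $F'''$ is orthogonal to $e^{-1/s}G_r$.

The functions $(1+s)^{-r}$ span a dense subspace of $H^2$, and $(s/(1+s))^{10}$ is a bounded outer function. Hence the $G_r$ also span a dense subspace, and $F'''$ satisfies Lemma 3.2(i). The condition on the coefficients in Lemma 3.2(ii) is unaffected by a shift of the index. Therefore $F(u^2/4)$ is an even entire function of type at most $1$. □

The next theorem is a converse.

**Theorem 3.2** *Let $\phi$ have type at most $1$, with $\phi(u)=O(u^{-2})$ as $u\to\pm\infty$. There are $f_m\in C^m(I)$ such that $\|f_m^{(m)}\|\to0$ and $F_m-F_\phi\to0$ uniformly on the whole domain of $F_m$. All derivatives converge locally uniformly.*

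*Proof* Let $\varphi_m\in C(I)$ be the function whose rescaling (9) is $F_\phi$. Let $e_m$ be the distance from $(\varphi_m,0)$ to the subspace $\{(f,f^{(m)})\}$ of $C(I)\times C(I)$, in the maximum norm. It suffices to show that $e_m\to0$, since convergence of the derivatives then follows from (7).

By the Hahn–Banach theorem there are signed measures $\mu_m,\nu_m$ on $I$, with $\|\mu_m\|+\|\nu_m\|\le1$, such that
$$e_m=\int\varphi_m\,d\mu_m,\qquad\int f\,d\mu_m=\int f^{(m)}d\nu_m\quad\text{for all }f\in C^m(I).$$
Thus $\hat\mu_m=(-i\xi)^m\hat\nu_m$, and Lemma 2.3 gives $|\hat\mu_m|\le e^{mV}$.

*Case $t<\ell$.* Write $\phi(\psi x)=\int_{-\psi}^\psi\chi(\xi)e^{-i\xi x}d\xi$ with $\chi$ continuous. Then
$$e_m=\int_{-\psi}^\psi\chi H_m\,d\xi,\qquad H_m(z)=e^{imtz}\hat\mu_m(z),\qquad|H_m|\le e^{m(V-t\eta)}.$$
We have $|H_m|\le1$ on $\mathbb R$, and $H_m\to0$ on $(-b,b)$.

Consider a compact interval on which $b<|\xi|<\psi$. There $X(|\xi|)<t$, so $V<t\eta$ in a thin rectangle above the interval. By Cauchy's theorem, the integral of $H_m$ over the interval equals its integral over the other three sides of the rectangle. The latter tends to zero by dominated convergence. Approximating $\chi$ in $L^1$ by step functions, we get $e_m\to0$.

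*Case $t=\ell$.* Let $\mu_m^*$ be the image of $\mu_m$ under $x\mapsto\gamma m(L-x)$. For fixed $s$ with $\operatorname{Re}s>0$, and $z=i\gamma ms$,
$$|\tilde\mu_m^*(s)|=|e^{iLz}\hat\mu_m(z)|\le e^{m(V(z)-\ell\eta)}\to|e^{-1/s}|.$$
So every weak-$*$ limit point $\mu^*$ in $C_0[0,\infty)^*$ satisfies $|\tilde\mu^*(s)|\le|e^{-1/s}|$.

For $\delta>0$, the Laplace transform of $\mu^**\delta^{-1}1_{[0,\delta]}$ thus lies in $e^{-1/s}H^2$. Since $F_\phi\in L^2\cap C_0$, Lemma 3.2 shows that this convolution is orthogonal to $F_\phi$. Letting $\delta\to0$ gives $\int F_\phi\,d\mu^*=0$. Hence $e_m=\int F_\phi\,d\mu_m^*\to0$. □

To apply Theorem 3.2 to a function $\phi$ of type at most $1$ that is only bounded on $\mathbb R$, we replace it by
$$\phi^\epsilon(u)=\phi((1-\epsilon)u)\Big(\frac{\sin(\epsilon u/2)}{\epsilon u/2}\Big)^2,\qquad0<\epsilon<1.\tag{10}$$
This function has type at most $1$. Its derivatives at $0$ tend to those of $\phi$ as $\epsilon\to0$.

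## 4 Numerically Noisy Functions on an Interval

In this section we obtain the asymptotics of the pointwise Landau–Kolmogorov constants
$$\Lambda_{m,j}(t,\ell)=\sup\{|f^{(j)}(mt)|:\ f\in C^m[-m\ell,m\ell],\ \|f\|\le1,\ \|f^{(m)}\|\le1\}.$$

**Theorem 4.1** *Fix $\ell>0$, $j\ge1$ and $|t|<\ell$. As $m\to\infty$,*
$$\Lambda_{m,j}(t,\ell)\to\psi(t,\ell)^j,\qquad\Lambda_{m,j}(\pm\ell,\ell)\sim\frac{(2\gamma(\ell)\,m)^j}{(2j-1)!!}.$$

*Proof* Suppose that $F_m\to F_\phi$ with all derivatives. At an interior point, $f_m^{(j)}(mt)\to\psi^j\phi^{(j)}(0)$. At the endpoint,
$$(-\gamma m)^{-j}f_m^{(j)}(L)\to F_\phi^{(j)}(0)=\frac{2^j\phi^{(2j)}(0)}{(2j-1)!!}.$$
By Bernstein's inequality, all derivatives of the function $\phi$ in Theorem 3.1 are bounded by $1$ on $\mathbb R$. This gives the upper bounds. For the lower bounds, apply Theorem 3.2 to $\phi^\epsilon$ with $\phi=\sin$ or $\phi=\cos$, and let $\epsilon\to0$. □

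In the classical normalization, $|f|\le1$ and $|f^{(m)}|\le(m\ell)^m$ on $[-1,1]$, the theorem gives
$$\sup|f'(0)|\sim\frac{2K}\pi\,m,\qquad\sup|f'(1)|\sim\frac4{\pi^2}K(2E-k'^2K)\,m^2.$$
By Shadrin's endpoint result (Ref. [8], Theorems 1.3 and 1.4), the second formula also gives $\sup\|f'\|$.

Now let $|f^{(m)}|\le M$, let each evaluation have an unknown error of modulus at most $\delta$, and put $h=(\delta/M)^{1/m}$. Consider the interval $[-mh\ell,mh\ell]$. If $\|f\|\le\delta$, then zero data are consistent with both $f$ and $-f$. So no estimate of $f'(mht)$ has worst-case error below $\Lambda_{m,1}(t,\ell)\,\delta/h$. The formula of Lemma 5.3, with $n=1$, attains this bound up to a factor $1+o(1)$.

## 5 Stochastic Noisy Functions on a Box

In this section we determine the minimax mean squared error for the whole gradient.

A procedure chooses $B$ points in $Q$, possibly sequentially and with randomization. It observes $f$ at these points with independent $N(0,\sigma^2)$ errors and returns an estimate $\hat g$. For $y\in Q$ define
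$$\mathrm{MSE}^*=\inf_{\text{procedures}}\ \sup\big\{\mathbb E|\hat g-\nabla f(y)|^2:\ f\in C^m(Q),\ \max_i\|\partial_i^mf\|\le M\big\},$$
where $|\cdot|$ is the Euclidean norm.

Given $\rho>0$, put $\ell_i=r_i/\rho$ and $t_i=y_i/\rho$. By reflection we may assume $t_i\ge0$. Let $\mathcal A=\{i:t_i=\ell_i\}$ be the set of active bounds. If $\mathcal A=\emptyset$, define
$$A_m=\sum_{i=1}^n\psi(t_i,\ell_i).\tag{11}$$
Otherwise, with $\sin\alpha/\alpha=1$ at $\alpha=0$, define
$$A_m=2m\max\Big\{\sum_{i\in\mathcal A}\gamma(\ell_i)\frac{\sin\alpha_i}{\alpha_i}:\ 0\le\alpha_i\le\frac\pi2,\ \sum_{i\in\mathcal A}\cos^2\alpha_i\le1\Big\}.\tag{12}$$

The angles in (12) come from the following inequality, which we prove by the classical interpolation method (see Ref. [16], Chap. 11). Put
$$C_\alpha(u)=\cos\sqrt{u^2+\alpha^2},\qquad S_\alpha(u)=\frac{\sin\sqrt{u^2+\alpha^2}}{\sqrt{u^2+\alpha^2}}.$$
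These are even entire functions of type $1$.

**Lemma 5.1** *Let $\phi$ be real, even and of type at most $1$, with $|\phi|\le1$ on $\mathbb R$ and $\phi(0)=\cos\alpha$, $0\le\alpha\le\pi$. Then $-\phi''(0)\le\sin\alpha/\alpha$, with equality for $C_\alpha$.*

*Proof* Direct differentiation gives the equality. If $\alpha=\pi$, then $0$ is a minimum point of $\phi$ and the inequality is clear.

Let $\alpha<\pi$ and $u_r=\sqrt{r^2\pi^2-\alpha^2}$. Since $|\phi(u)|\le e^{|\operatorname{Im}u|}$, the function $\phi/(u^3S_\alpha)$ is $O(|u|^{-2})$ on the circles $|u|=(r+\frac12)\pi$. So its residues sum to zero, which gives
$$-\phi''(0)=-\frac{S_\alpha''(0)}{S_\alpha(0)}\phi(0)+4S_\alpha(0)\sum_{r\ge1}\frac{r^2\pi^2}{u_r^4}(-1)^r\phi(u_r).$$
Now $S_\alpha(0)>0$, $\phi(0)=C_\alpha(0)$ and $(-1)^r\phi(u_r)\le1=(-1)^rC_\alpha(u_r)$. Hence $-\phi''(0)\le-C_\alpha''(0)$. □

In the next two lemmas we use the rescaled box $\prod[-m\ell_i,m\ell_i]$ and the point $mt=(mt_1,\dots,mt_n)$. Let $J/m\to\infty$. The grid $\mathcal G$ consists of $mt$ and, for each $i$, the $J+1$ points obtained from $mt$ by replacing coordinate $i$ with $m\ell_i\cos(r\pi/J)$.

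**Lemma 5.2** *For $\mathbb R^n$-valued $C^m$ functions $\Phi$ on the rescaled box, the following statements hold:*

(i) *Uniformly in $\Phi$,*
$$|\operatorname{div}\Phi(mt)|\le(1+o(1))A_m\max\Big\{\max_{p\in\mathcal G}|\Phi(p)|,\ \max_i\|\partial_i^m\Phi_i\|\Big\}.$$

(ii) *There is a sequence of functions $\Phi$, indexed by $m$, with*
$$\sup|\Phi|\le1+o(1),\qquad\max_{i,j}\|\partial_j^m\Phi_i\|\to0,\qquad\operatorname{div}\Phi(mt)\ge(1-o(1))A_m.$$

*Proof* (i) Take any sequence of functions for which the maximum is at most $1$. By a change of sign, it suffices to bound the divergence from above. Let $f_i$ be the restriction of $\Phi_i$ to the $i$-th coordinate line through $mt$. By (8), $\|f_i\|_*\le1+o(1)$. If $\mathcal A=\emptyset$, the claim follows from Theorem 4.1.

Otherwise the inactive coordinates contribute $O(1)=o(A_m)$. For $i\in\mathcal A$, Theorem 3.1 gives limits $\phi_i$ along a subsequence of any given subsequence. These satisfy
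$$f_i'(m\ell_i)/m\to-2\gamma(\ell_i)\phi_i''(0),\qquad\sum_{i\in\mathcal A}\phi_i(0)^2\le1,$$
where the inequality holds because $mt\in\mathcal G$. Now apply Lemma 5.1. Any angle above $\pi/2$ can be replaced by $\pi/2$, since this preserves the constraint and increases $\sin\alpha/\alpha$.

(ii) If $\mathcal A=\emptyset$, take $C_i=\sin$, $S_i=\cos$ and $\omega_i=0$ for all $i$. Otherwise let all indices run over $\mathcal A$, set the other components of $\Phi$ to zero, and for maximizing angles in (12) take
$$C_i=C_{\alpha_i},\qquad S_i=S_{\alpha_i}/S_{\alpha_i}(0),\qquad\omega_i=\cos\alpha_i.$$
In both cases we have, on $\mathbb R$,
$$S_i^2\le1,\qquad C_i^2\le1-S_i^2+\omega_i^2S_i^2.$$
In the boundary case, put $v=\sqrt{u^2+\alpha_i^2}$. The first inequality holds because $|\sin v|/v\le\sin\alpha_i/\alpha_i$ for $v\ge\alpha_i$ and $\alpha_i\le\pi/2$. The second holds because $(1-\omega_i^2)S_i^2=\alpha_i^2\sin^2v/v^2\le\sin^2v$.

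Define $\phi_i(u)=C_i(u_i)\prod_{j\ne i}S_j(u_j)$. Since $\sum\omega_i^2\le1$,
$$\sum_i\phi_i^2\le\sum_i(1-S_i^2)\prod_{j\ne i}S_j^2+\prod_jS_j^2\le\prod_j\big(S_j^2+(1-S_j^2)\big)=1.$$
This bound remains valid when every univariate factor is modified as in (10).

Replace each modified factor by its approximant from Theorem 3.2, and call the resulting products $\Phi_i$. The first two properties in (ii) then hold. As $m\to\infty$, the ratio $\operatorname{div}\Phi(mt)/A_m$ has a limit, and this limit tends to $1$ as $\epsilon\to0$. Letting $\epsilon$ decrease sufficiently slowly with $m$ proves (ii). □

**Lemma 5.3** *There are vectors $w_p\in\mathbb R^n$, $p\in\mathcal G$, and numbers $\kappa=o(A_m)$ such that $\sum_p|w_p|\sim A_m$ and, for every $f\in C^m$,*
$$\Big|\nabla f(mt)-\sum_pw_pf(p)\Big|\le\kappa\max_i\|\partial_i^mf\|.$$

*Proof* By Lemma 5.2(i) and the Hahn–Banach theorem, there are $w_p$ and $\kappa\ge0$ with $\sum|w_p|+\kappa\le(1+o(1))A_m$ such that, for all $\Phi$,
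$$\Big|\operatorname{div}\Phi(mt)-\sum_pw_p\cdot\Phi(p)\Big|\le\kappa\max_i\|\partial_i^m\Phi_i\|.$$
Inserting the functions of Lemma 5.2(ii) gives $\sum|w_p|\ge(1-o(1))A_m$. Hence $\kappa=o(A_m)$. Finally, take $\Phi=fe$ for an arbitrary unit vector $e$. □

We can now prove the main result.

**Theorem 5.1** *Fix $n$, the box $Q$ and a point $y\in Q$. Let $m\to\infty$, and let $B,M,\sigma$ depend on $m$ in such a way that $B/m\to\infty$ and $mh\to\rho\in(0,\infty)$, with $h$ as in (2). Then*
$$\mathrm{MSE}^*=(1+o(1))\,A_m^2\,M^{2/m}\Big(\frac{\sigma^2}B\Big)^{1-1/m},$$
*with $A_m$ given by (11) or (12). This value is attained asymptotically by a linear estimator with a fixed design on the coordinate lines through $y$.*

*Proof* The quantity $\mathrm{MSE}^*$ is nondecreasing in $M$. The claimed value equals $A_m^2\sigma^2/(Bh^2)$, and the coefficients in (11) and (12) are continuous in $\rho$. By comparison with the values of $M$ for which $mh=\rho\pm\epsilon$, it therefore suffices to treat the case $mh=\rho$.

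Divide the arguments by $h$ and the function values by $\sigma/\sqrt B$. We are then on the rescaled box, with $M=1$ and $\sigma^2=B$. We must show that $\mathrm{MSE}^*\sim A_m^2$.

*Upper bound.* Take $J=\lceil\sqrt{mB}\,\rceil$, so that $J/m\to\infty$ and $|\mathcal G|=o(B)$. Let $w=\sum|w_p|$. At each $p$ with $w_p\neq0$, make
$$N_p=\big\lceil(B-|\mathcal G|)\,|w_p|/w\big\rceil$$
replicates. This uses at most $B$ evaluations. Substitute the sample means in the formula of Lemma 5.3. The squared deterministic error is at most $\kappa^2=o(A_m^2)$. The total variance is
$$\sum_p\frac{B|w_p|^2}{N_p}\le\frac{Bw^2}{B-|\mathcal G|}\sim A_m^2.$$

*Lower bound.* Take $\Phi$ from Lemma 5.2(ii) and fix $T>0$. For large $m$, the functions $f_\theta=\theta\cdot\Phi$ with $\theta\in[-T,T]^n$ all satisfy the derivative bounds. Give $\theta$ the density
$$\Pi(\theta)=\prod_iT^{-1}\cos^2\big(\pi\theta_i/(2T)\big).$$

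Consider any procedure with finite worst-case risk, with evaluation points $x_1,\dots,x_B$ and errors $\epsilon_1,\dots,\epsilon_B$. Given the past observations, its choices do not depend on $\theta$. So the gradient in $\theta$ of the logarithm of the joint density is
$$Z=\nabla\log\Pi(\theta)+B^{-1}\sum_{r=1}^B\epsilon_r\Phi(x_r).$$
Each $\epsilon_r$ is independent of $\theta$, of $x_r$ and of the past. Hence the terms are orthogonal, and
$$\mathbb E|Z|^2\le n\pi^2/T^2+\sup|\Phi|^2.$$
Integration by parts in $\theta$ gives
$$\mathbb E\big[(\hat g-\nabla f_\theta(mt))\cdot Z\big]=\operatorname{div}\Phi(mt).$$
By the Cauchy–Schwarz inequality,
$$\mathrm{MSE}^*\ge\frac{(1-o(1))A_m^2}{1+o(1)+n\pi^2/T^2}.$$
Letting $m\to\infty$ and then $T\to\infty$ completes the proof. □

The upper bound uses only that the errors are uncorrelated, with mean zero and variance at most $\sigma^2$. Taking $n=1$ and $B=mN$ gives the constants for (1) stated in Sect. 1.

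## 6 Practical Aspects

In this section we illustrate the regime of Theorem 5.1 and the size of its constants.

The regime arises when the order grows logarithmically with the budget, as proposed in Ref. [2], and the derivative bounds are those of an analytic function. Indeed, if $\sigma$ is fixed, $M=m!/R^m$ and $m\sim\beta\log B$, then $mh\to Re^{1-1/(2\beta)}$.

Table 1 lists the constants at the center and at an endpoint. Since $\psi\ge b>1$, a finite box has a cost at every point. At the center this cost falls off quickly: as $k\to1$ we have $D=O(k'^4)$ and $K=\log(4/k')+o(1)$, which gives $\psi(0,\ell)-1\sim4e^{-\pi\ell}$.

**Table 1** The constants for some values of the scaled half-width $\ell$

| $k^2$ | $\ell$ | $\psi(0,\ell)$ | $2\gamma(\ell)$ |
|---|---|---|---|
| 0 | 0.736 | 1.359 | 1.359 |
| 0.1 | 0.796 | 1.289 | 1.322 |
| 0.5 | 1.040 | 1.134 | 1.281 |
| 0.9 | 1.601 | 1.025 | 1.273 |
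| 0.99 | 2.347 | 1.002 | 1.273 |

At an interior point, (11) shows that it is asymptotically optimal to estimate the partial derivatives separately, with budgets proportional to $\psi(t_i,\ell_i)$.

This fails when several bounds are active, because the replicates at $y$ itself can serve all active coordinates. Suppose that $Q$ is a cube and that $q$ bounds are active. Applying Lemma 5.1 to convex combinations of the functions $C_\alpha$ shows that $\sin\alpha/\alpha$ is concave in $\cos\alpha$. It is also increasing in $\cos\alpha$. Hence equal angles are optimal in (12), and
$$A_m=2\gamma mq\,\frac{\sin\alpha}{\alpha},\qquad\alpha=\arccos\frac1{\sqrt q}.$$
Compared with separate estimation, the mean squared error is multiplied by $(\sin\alpha/\alpha)^2$. This factor is $0.81$ for $q=2$, is $0.68$ for $q=4$, and tends to $4/\pi^2$ as $q$ grows.

All results above are asymptotic in $m$, with the dimension and the relative position of the point fixed. We have not proved a rate of convergence, and the optimal weights are obtained by duality rather than in closed form.
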